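# Modulation-Oblivious Fronthaul-Constrained Relays for Gaussian Channels with Arbitrary Constant-Energy Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users reach a destination through Gaussian channels and rate-limited relays that do not know the codebooks. For Gaussian signaling, the optimal relay is given by the Gaussian information bottleneck. We treat arbitrary signaling, for relays that are also oblivious of the modulation. Each stream is sent in constant-energy blocks of $n$ real symbols, in independent random orthonormal bases known to the destination but not to the relays. The relays share randomness with the destination. For every such input law, with any number of users, relays, antennas and sub-bands, we determine the capacity region to within $O(n^{-1/5})$. The implied constant depends only on the number of streams and the largest total SNR of a stream. Gaussian quantization with binning is optimal to this accuracy. We obtain a water-pouring rule for non-Gaussian signals, and the exact asymptotic fronthaul rate of a fixed spherical code sent to one relay in an unknown basis. The converse rests on a new inequality: after random rotation, a channel with a moment bound on its score conveys asymptotically no more information than the Gaussian channel of equal Fisher information, for every constant-energy input.

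## I. Introduction

A relay in a cloud radio network should serve users whose transmission schemes it does not know. Homri, Peleg and Shamai [1] set this goal for both the code and the modulation. They then took the input to be Gaussian, and derived the optimal allocation of power and fronthaul rate over frequency from the Gaussian information bottleneck (GIB) [3]. Actual users transmit finite constellations and structured codes. What is the best oblivious relay for these signals, and how much fronthaul does it need?

The standard model, due to Sanderovich, Shamai, Steinberg and Kramer [2], hides only the codebook. Estella Aguerri, Zaidi, Caire and Shamai [5, Thm. 1] expressed its multi-user capacity region as an optimization over test channels. For Gaussian channels with Gaussian inputs, this optimization was solved in [2], [4] and [5, Thm. 5]. These converses rely on the Gaussian input law. For other inputs their conclusion fails, since a relay that knows where the constellation points lie can demodulate them [1], [2].

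Here we hide the modulation as well. The relays may know the constellation, and even an entire inner code. They do not know the orthonormal waveforms that carry the symbols. The transmitted signal then looks Gaussian to them, so the usual arguments still bound the rate by the GIB. That bound ignores the actual input. For example, it can exceed one bit per symbol for binary signaling. A tight converse must account for the full input law, which the destination uses.

*Our Contribution:* In this model, with constant-energy blocks of $n$ symbols, we prove the following.

1. The Gaussian-input region of [5] remains the capacity region for **every** input law, to within $O(n^{-1/5})$, once its log-determinant information term is replaced by the mutual information of that input in Gaussian noise (Theorem 1). For one relay of rate $C$ on a flat channel, the limiting rate $R$ solves
$$R=\mathcal I\big(\mathsf{snr}\,(1-e^{-2(C-R)})\big),\tag{1}$$
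where $\mathcal I(\gamma)$ is the information per symbol of the input at SNR $\gamma$.
2. Consider a fixed spherical code of rate $R$ and decoding threshold $\gamma^*<\mathsf{snr}$, sent in an unknown basis. Asymptotically it needs fronthaul rate exactly $R-\frac12\log(1-\gamma^*/\mathsf{snr})$ for vanishing equivocation rate (Theorem 3).
3. Both converses follow from a comparison between randomly rotated channels and Gaussian channels (Theorem 2). It needs no independence or information stability of the input. Its error per block does not depend on the number of blocks.

Several earlier ideas are used. Kipnis and Reeves [6] showed that random spherical quantization acts like Gaussian noise on general signals; our main task is the converse. Our scheme is compress-and-forward with joint decoding [2], [5], implemented by Poisson sampling [7]. Bounding the Fisher information of a quantizer through conditional means follows [8].

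Efroimovich's inequality and its extensions [9] also bound mutual information by Fisher information, but they do not give the Gaussian-channel value for a general input. Fisher information is known to act as an effective SNR in low-rank estimation [10]. Information formulas for rotated inputs were postulated in [11], and proved for i.i.d. linear models at high temperature in [12]. We use none of these formulas. We do adapt the interpolation method, developed for Gaussian matrices and separable models in [13], and the weak side channel of [14].

Section II defines the model, and Section III collects known tools. Section IV gives the capacity region and the water-pouring rule. Section V treats fixed codes. Section VI proves the coding theorems, and Section VII concludes. The comparison inequality is proved in the Appendix.

*Notation:* Logarithms are natural, and rates are in nats per real channel use. For vectors and matrices, $a\cdot b$ is the entrywise inner product and $|a|$ is its norm. The positive semidefinite (PSD) order is $\preceq$. Arrays denoted by $N$ have independent standard Gaussian entries.

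## II. System Model

There are $T$ streams, partitioned among the users. A *frame* has $B$ blocks, which may be sub-bands or time slots. In block $k$, the symbols form an $n\times T$ matrix $X_k$, with one column $X_{k,t}$ for each stream. We assume
$$|X_{k,t}|^2=n,\qquad n\ge 2T+2 .$$

The *format* of user $l$ is the joint law $\mu_l$ of all its columns in a frame. It is otherwise arbitrary. Examples are i.i.d. BPSK, constant-composition PAM, and the uniform law on any code with constant block energies. Different users are independent.

Each column is modulated by its own basis $U_{k,t}\in SO(n)$. Write $(UX)_k$ for the matrix with columns $U_{k,t}X_{k,t}$. Relay $r$ has $M_r$ antennas and receives
$$Y_{r,k}=(UX)_kH_{r,k}^{\mathsf T}+N_{r,k}.$$
The fixed $M_r\times T$ matrix $H_{r,k}$ includes the transmit powers and any spatial precoding. Let
$$\rho=\max\Big\{1,\ \max_{k,t}\sum_r(H_{r,k}^{\mathsf T}H_{r,k})_{tt}\Big\}.$$

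A transmission lasts $L$ frames, or $D=LnB$ channel uses. As in [2], user $l$ has a random codebook of $\lceil e^{DR_l}\rceil$ independent words drawn from $\mu_l^{\otimes L}$. The bases are Haar distributed and independent over frames, blocks and streams.

Relay $r$ sends an index $J_r$ with at most $e^{DC_r}$ values. The index is a function of its whole received signal and of independent randomness $\omega$ shared with the destination. The relay maps may depend on the formats and channels, but not on the codebooks or bases. The destination knows both.

Rates are *achievable* if the average error probability tends to zero as $L\to\infty$, with $n$ and $B$ fixed.

## III. Preliminaries

### A. Gaussian information bottleneck

For a Gaussian input and one relay on a flat channel, the optimal rate is [1], [3]
$$\tfrac12\log\frac{1+\mathsf{snr}}{1+\mathsf{snr}\,e^{-2C}}.\tag{2}$$
This is the solution of (1) when $\mathcal I(\gamma)=\frac12\log(1+\gamma)$.

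### B. Information in Gaussian noise

Let $v_1,\dots,v_B$ be bounded, possibly dependent, random $n\times T$ matrices. Observe $S_k=v_k\beta_k^{1/2}+N_k$, where each $\beta_k$ is PSD. Let $\bar v_k=E[v_k|S]$ and
$$V_k=E[(v_k-\bar v_k)^{\mathsf T}(v_k-\bar v_k)\mid S].$$
Let $\Sigma_k$ be the conditional covariance of $v_k$, viewed as a vector in $\mathbb R^{nT}$. We use two known facts [15], [16].

**(G1)** $I(v;S)$ is concave in $(\beta_k)_k$, and its gradient in $\beta_k$ is $\frac12EV_k$.

**(G2)** If $\beta_k$ is replaced by $\beta_k+\eta I$, then $\frac{d}{d\eta}E\operatorname{tr}\Sigma_k=-E\operatorname{tr}\Sigma_k^2$.

We also need a continuity bound.

**(G3)** For jointly distributed square-integrable arrays $m,m^\circ$ of the same shape as $v$,
$$|I(m;m+N)-I(m^\circ;m^\circ+N)|\le\sum_k\big(nT\,E|m_k-m_k^\circ|^2\big)^{1/2}.$$

Indeed, along the segment from $m$ to $m^\circ$, the entropy of the noisy output $S$ has derivative $E\big[E[N|S]\cdot(m^\circ-m)\big]$. Apply Cauchy–Schwarz in each block.

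### C. Heat flow on spheres

Let $\mathcal M=(\mathbb S^{n-1})^{TB}$, with uniform probability measure $dy$. For smooth $f>0$, put $f^\tau=e^{\tau\Delta}f$. Then $f^\tau(y)=Ef(Qy)$, where the components of $Q$ are independent Brownian rotations, each with mean $e^{-(n-1)\tau}I$.

Let $\Phi(\tau)=\int f^\tau|\nabla\log f^\tau|^2dy$. Since $\mathcal M$ has nonnegative Ricci curvature, the de Bruijn and Bochner identities give [17]
$$\frac{d}{d\tau}\int f^\tau\log f^\tau dy=-\Phi(\tau),\qquad \Phi'(\tau)\le-2\int f^\tau|\nabla^2\log f^\tau|^2dy.\tag{3}$$

## IV. Capacity and Water-Pouring with Arbitrary Formats

### A. The capacity region

For a set $\mathcal A$ of users and PSD $T\times T$ matrices $\gamma=(\gamma_k)_k$, define
$$\mathcal I_{\mathcal A}(\gamma)=\frac1{nB}\,I\Big(X_{\mathcal A};\big((UX)_k\gamma_k^{1/2}+N_k\big)_k\ \Big|\ X_{\mathcal A^c},U\Big).$$
This quantity involves no relay. It depends only on the principal submatrices $\gamma_{k,\mathcal A}$ belonging to the streams of $\mathcal A$. For $T=1$ the bases can be removed, leaving the ordinary information of the format in Gaussian noise.

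For symmetric $M_r\times M_r$ matrices $0\preceq b_{r,k}\prec I$ and a set $\mathcal S$ of relays, put
$$s_r=-\frac1{2B}\sum_k\log\det(I-b_{r,k}),\qquad \gamma_k^{\mathcal S}=\sum_{r\notin\mathcal S}H_{r,k}^{\mathsf T}b_{r,k}H_{r,k},$$
$$F_{\mathcal A,\mathcal S}(b)=\sum_{r\in\mathcal S}(C_r-s_r)+\mathcal I_{\mathcal A}(\gamma^{\mathcal S}).$$

**Theorem 1.** *Consider the model of Section II, with any formats.*

*(a) Suppose some $b$ satisfies $\sum_{l\in\mathcal A}R_l<F_{\mathcal A,\mathcal S}(b)$ for all nonempty $\mathcal A$ and all $\mathcal S$. Then the rates are achievable. Relay $r$ needs to know only $(b_{r,k})_k$, $C_r$ and the dimensions.*

*(b) If the rates are achievable, then some $b$ satisfies*
$$\sum_{l\in\mathcal A}R_l\le F_{\mathcal A,\mathcal S}(b)+c_T\,\rho\,n^{-1/5}$$
*for all nonempty $\mathcal A$ and all $\mathcal S$. The constant $c_T$ depends only on $T$.*

*For $T=1$, both parts also hold when reliability is required uniformly over all fixed choices of bases.*

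*Proof:* See Sections VI-A and VI-B.

### B. Comparison with the Gaussian channel

Let $f_z(y)>0$ be the transition probabilities of a channel from $y\in\mathcal M$ to a finite alphabet, smooth in $y$. Its *score* in block $k$ is the $n\times T$ matrix $g_k(z,y)$. Column $t$ of this matrix is the spherical gradient of $\log f_z$ in $y_{k,t}$. Define the Fisher matrices
$$\alpha_k=\frac1n\sum_z\int f_z\,g_k^{\mathsf T}g_k\,dy .$$
For a random $X\in\mathcal M$ and independent Haar bases $U$, put
$$\Gamma(\beta)=I\Big(X;\big((UX)_k\beta_k^{1/2}+N_k\big)_k\ \Big|\ U\Big).$$

**Theorem 2.** *Let $n\ge2T+2$ and $\rho\ge1$. Suppose that, for all $y,k,t$ and all unit vectors $u\in\mathbb R^n$,*
$$\sum_zf_z(y)\,\big(u\cdot g_{k,t}(z,y)\big)^4\le3(n\rho)^2.\tag{4}$$
*Let $Z$ be the output for input $UX$. Then, for every law of $X$ on $\mathcal M$,*
$$I(X;Z|U)\le\Gamma(\alpha)+c_T\,\rho\,B\,n^{4/5}.$$

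*Proof:* See the Appendix.

As shown in Section VI-A, every relay that operates on a signal in Gaussian noise satisfies (4).

### C. Water-pouring

Take one stream and one single-antenna relay of rate $C>0$. Write $\mathsf{snr}_k=H_k^2$, and assume these are not all zero. By Theorem 1, the capacity lies between $F$ and $F+c_1\rho n^{-1/5}$, where
$$F=\max_{b\in[0,1)^B}\min\Big\{\mathcal I\big((b_k\mathsf{snr}_k)_k\big),\ C+\frac1{2B}\sum_k\log(1-b_k)\Big\}.\tag{5}$$
For $B=1$, equating the two terms gives (1).

**Corollary 1.** *Suppose the blocks are independent and identically distributed with zero mean. Let $i(\gamma)$ and $\operatorname{mmse}(\gamma)=2i'(\gamma)$ be their information and MMSE per symbol in Gaussian noise. Then (5) is attained by setting $b_k=0$ where $\mathsf{snr}_k\le\nu$, and elsewhere*
$$(1-b_k)\,\mathsf{snr}_k\operatorname{mmse}(b_k\mathsf{snr}_k)=\nu .\tag{6}$$
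*The level $\nu>0$ is chosen so that the band rates*
$$C(k)=i(b_k\mathsf{snr}_k)-\tfrac12\log(1-b_k)$$
*average to $C$.*

*Proof:* The left side of (6) decreases continuously from $\mathsf{snr}_k$ to $0$. The average band rate therefore moves continuously from $\infty$ to $0$ as $\nu$ increases, so a suitable level exists.

By (6), $b$ maximizes the concave function $\mathcal I+\nu(C-s)$. At every point, the minimum in (5) is at most this function divided by $1+\nu$. Equality holds at $b$, where $\mathcal I=C-s$. ∎

Rule (6) is a fronthaul counterpart of mercury/water-filling [18].

Theorem 1 also recovers the Gaussian results. The maximum-entropy bound gives
$$\mathcal I_{\mathcal A}(\gamma)\le\frac1{2B}\sum_k\log\det(I+\gamma_{k,\mathcal A})$$
for every format. Independent uniform columns attain this bound as $n\to\infty$, by (G3) applied to a Gaussian column and its normalization. The limiting region is that of [5, Thm. 5] for the given powers and precoders. With one relay and one stream, each band then contributes (2) at rate $C(k)$, which is the objective optimized in [1].

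## V. The Fronthaul Rate of a Fixed Code

We now drop the random codebook. Let $\mathcal C_n$ be codes on the sphere of radius $\sqrt n$ in $\mathbb R^n$, with $\frac1n\log|\mathcal C_n|\to R\in(0,\infty)$. Let $X$ be uniform on $\mathcal C_n$. Define the decoding threshold
$$\gamma^*=\inf\big\{\gamma:\ H(X\mid\sqrt\gamma X+N)=o(n)\big\}.$$

One relay observes $\sqrt{\mathsf{snr}}\,UX+N$. It may know the code, but not the fixed basis $U\in SO(n)$. Call $C$ *sufficient* if there are relays of rate $C$ with $H(X|J,\omega)=o(n)$, uniformly in $U$.

**Theorem 3.** *If $\gamma^*<\mathsf{snr}$, the infimum of sufficient rates is*
$$C^*=R+\frac12\log\frac{\mathsf{snr}}{\mathsf{snr}-\gamma^*}.$$
*Every larger rate is attained by a relay that knows only $R$ and $\gamma^*$ about the code. If the minimum distance is at least a positive constant times $\sqrt n$, the same formula holds for vanishing block error probability.*

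*Proof:* See Section VI-C.

Thus the excess $C^*-R$ depends only on the link margin $\mathsf{snr}/\gamma^*$. Every such code operated at twice its threshold SNR needs exactly half a bit of excess fronthaul per real symbol.

## VI. Further Derivations and Proofs

From here on, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $T$.

### A. Proof of Theorem 1(b)

Let $X$ consist of $L$ independent frames. We show that, for any relay maps and any $L\ge1$, there is a single $b$ with
$$\frac1DI(X_{\mathcal A};J\mid X_{\mathcal A^c},U,\omega)\le F_{\mathcal A,\mathcal S}(b)+O(\rho n^{-1/5})\quad\text{for all }\mathcal A\ne\emptyset,\ \mathcal S.\tag{7}$$

This suffices. Averaged over the codebooks, the transmitted word has the law of $X$. The indices depend on the messages and codebooks only through this word. By Fano's inequality, $\sum_{l\in\mathcal A}R_l$ is therefore at most the left side of (7) plus $o(1)$.

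For frame $i$, define
$$\hat N_{r,i,k}=E[N_{r,i,k}\mid J_r,UX,\omega],\qquad b_{r,i,k}=\tfrac1nE\big[\hat N_{r,i,k}^{\mathsf T}\hat N_{r,i,k}\big].$$
Let $b_{r,k}$ be the average of $b_{r,i,k}$ over $i$.

*Rate spent on noise.* The estimation error of $N_{r,i,k}$ has expected Gram matrix $n(I-b_{r,i,k})$. Independence of the noises, the maximum-entropy bound and concavity of $\log\det$ give
$$H(J_r|UX,\omega)\ge\sum_{i,k}I(N_{r,i,k};J_r|UX,\omega)\ge-\frac n2\sum_{i,k}\log\det(I-b_{r,i,k})\ge Ds_r .$$
In particular, $b_{r,k}\prec I$. The indices are conditionally independent given $(UX,\omega)$, so
$$I(X_{\mathcal A};J|X_{\mathcal A^c},U,\omega)\le I(X_{\mathcal A};J_{\mathcal S^c}|X_{\mathcal A^c},U,\omega)+D\sum_{r\in\mathcal S}(C_r-s_r).\tag{8}$$

*Information carried by the other relays.* Fix $\omega$ and the signals and bases of $\mathcal A^c$. Consider the channel from $y=(UX)_{\mathcal A}/\sqrt n$ to $Z=J_{\mathcal S^c}$, which has $LB$ blocks. After discarding relay cells of Lebesgue measure zero, its transition probabilities are smooth and positive.

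Differentiating the Gaussian density shows that the Euclidean gradient of its log-likelihood is
$$G_{i,k}=\sqrt n\sum_{r\notin\mathcal S}\hat N_{r,i,k}H_{r,k,\mathcal A},$$
where $H_{r,k,\mathcal A}$ keeps the columns of $\mathcal A$.

Fix $y$ and a vector $u$ with $|u|\le1$. Then $u\cdot G_{i,k,t}$ is the conditional mean, given $Z$, of a centered Gaussian of variance at most $n\rho$. The spherical score is the tangential projection of $G_{i,k,t}$, so Jensen's inequality gives (4).

The radial component of each column has $L^2$ norm at most $\sqrt{n\rho}$, and the whole column has $L^2$ norm at most $n\sqrt\rho$. Hence
$$\alpha_{i,k}=\tfrac1nE[G_{i,k}^{\mathsf T}G_{i,k}]+O(\rho\sqrt n).$$

Given $(UX,\omega)$, the estimates $\hat N_r$ are centered and independent over $r$. Averaging the main term over the fixed variables and over $i$ therefore gives $n\gamma^{\mathcal S}_{k,\mathcal A}$.

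Now apply Theorem 2. Its function $\Gamma$ is a sum over the independent frames. By (G1), each summand is concave and Lipschitz in its matrices. Jensen's inequality bounds the first term on the right of (8) by
$$D\,\mathcal I_{\mathcal A}(\gamma^{\mathcal S})+O(\rho LBn^{4/5}).$$
This proves (7). ∎

### B. Proof of Theorem 1(a)

In each frame, use the test channel
$$Z_{r,k}=Y_{r,k}b_{r,k}^{1/2}+N'_{r,k}(I-b_{r,k})^{1/2}.$$
Then $Z_{r,k}$ equals $(UX)_kH_{r,k}^{\mathsf T}b_{r,k}^{1/2}$ plus standard Gaussian noise. The outputs $Z_{\mathcal S^c}$ thus form a Gaussian channel with SNR matrices $\gamma^{\mathcal S}$. By the law of large numbers for the squared noise entries,
$$\frac1D\log\frac{p(Z_r|Y_r)}{p(Z_r|UX)}\to s_r\quad\text{in probability}.\tag{9}$$

*Relay.* For each $r$, let $\omega$ contain an independent Poisson process of points $(z,t)$, $t>0$, with Lebesgue intensity. Each point has an independent uniform mark among $\lfloor e^{DC_r}\rfloor$ values. The relay selects the point minimizing $t/p(z|Y_r)$ and sends its mark.

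The selected $z$ has density $p(\cdot|Y_r)$, and the minimum is a unit exponential [7]. Given the selection, the other points form a Poisson process with at most Lebesgue intensity.

*Destination.* Fix $\epsilon>0$. The decoder seeks codewords $x$, and one point $(z_r,t_r)$ with the received mark from each process, such that for all $r,\mathcal A,\mathcal S$,
$$t_r\le e^{D(s_r+\epsilon)}p(z_r|Ux),\qquad \log\frac{p(z_{\mathcal S^c}|x,U)}{p(z_{\mathcal S^c}|x_{\mathcal A^c},U)}\ge D\big(\mathcal I_{\mathcal A}(\gamma^{\mathcal S})-\epsilon\big).\tag{10}$$
The true tuple passes with probability tending to one, by (9) and the law of large numbers over frames.

*Errors.* Consider tuples in which exactly the users in $\mathcal A\neq\emptyset$ are wrong, and exactly the relays in $\mathcal S$ contribute an unselected point.

For given wrong messages, the likelihood ratio in (10) for this $(\mathcal A,\mathcal S)$ has mean one. It passes with probability at most $e^{-D(\mathcal I_{\mathcal A}(\gamma^{\mathcal S})-\epsilon)}$. For each $r\in\mathcal S$, the first test defines a region of volume $e^{D(s_r+\epsilon)}$. Each unselected point has the received mark with probability at most $2e^{-DC_r}$.

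The expected number of passing tuples is therefore at most
$$2^{|\mathcal S|}\exp\Big\{D\Big[\sum_{l\in\mathcal A}R_l-F_{\mathcal A,\mathcal S}(b)+(|\mathcal S|+1)\epsilon\Big]\Big\}.$$
For small $\epsilon$ this tends to zero.

If $T=1$, the laws of the true test statistics do not depend on the bases, so the error bound is uniform in them. Uniform reliability implies reliability for Haar bases, so part (b) applies as well. ∎

### C. Proof of Theorem 3

*Converse.* Suppose $C$ is sufficient. Average over Haar $U$ and apply (7) with $L=B=T=1$. This gives numbers $b_n$ with
$$R-o(1)\le\min\Big\{\tfrac1nI\big(X;\sqrt{b_n\mathsf{snr}}\,X+N\big),\ C+\tfrac12\log(1-b_n)\Big\}.$$
The second bound gives $\limsup b_n\le1-e^{-2(C-R)}$. The first then shows that the equivocation is $o(n)$ at every SNR above $\mathsf{snr}(1-e^{-2(C-R)})$. Hence $\gamma^*\le\mathsf{snr}(1-e^{-2(C-R)})$, which is $C\ge C^*$.

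*Achievability.* Let $C>C^*$. Choose $b>\gamma^*/\mathsf{snr}$ and $\epsilon>0$ with $C>R+s+\epsilon$, where $s=-\frac12\log(1-b)$. Use the relay of Section VI-B. The destination seeks the unique point with the received mark in the region
$$t\le e^{n(s+\epsilon)}\sum_{x\in\mathcal C_n}p(z|Ux).$$

By (9), this region contains the selected point with probability tending to one. Its volume is $|\mathcal C_n|e^{n(s+\epsilon)}=o(e^{nC})$. The destination therefore recovers $Z$ exactly with probability $1-o(1)$, uniformly in $U$.

Conditioning on whether recovery succeeds gives $H(X|J,\omega)\le H(X|Z)+o(n)$. This is $o(n)$, because $U^{-1}Z$ is a Gaussian observation at SNR $b\,\mathsf{snr}>\gamma^*$.

*Block error.* For $\gamma^*<\gamma'<\gamma$, (G1) bounds the total MMSE at $\gamma$ by
$$\frac{2H(X|\sqrt{\gamma'}X+N)}{\gamma-\gamma'}=o(n).$$
Rounding the conditional mean to the nearest codeword errs with probability at most $4\,\mathrm{MMSE}/d_{\min}^2$, which tends to zero. The converse for block error follows from Fano's inequality. ∎

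## VII. Conclusions and Future Directions

When relays do not know the modulation basis, Gaussian quantization with binning is asymptotically optimal for every constant-energy format. The format enters the capacity region only through its information in Gaussian noise. A fixed spherical code enters only through its rate and threshold.

The results do not solve the problem in which the relay knows the basis, where demodulation can do better. The constant $c_T$ is not optimized, and we do not claim that the exponent $1/5$ is sharp. It would be useful to find the true order of the gap, and to learn whether a small family of fast transforms can replace the full rotation group.

## Appendix: Proof of Theorem 2

Both sides are continuous under uniform approximation of $X$, by continuity of $f$ and by (G3). We may therefore assume $X=x(W)$ with $W$ finite-valued.

We shall shrink the input of the given channel to a point while turning on a Gaussian channel. Rotation invariance will show that the information gained nearly covers the information lost.

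Norms $\|\cdot\|_p$ are taken over all randomness and over a uniform block index $k$, which is usually omitted. Set $\sigma=n^{4/5}$.

### A. Smoothing and labeling the channel

Sum (3) over $z$. By (4), $\Phi(0)\lesssim\rho Bn^2$. Hence some $\tau\le n^{-6/5}$ satisfies
$$\sum_z\int f_z^\tau|\nabla^2\log f_z^\tau|^2dy\lesssim\rho Bn^{16/5}.\tag{11}$$
We replace $f$ by $f^\tau$, which means applying the random rotation $Q$ before the channel. This has three consequences.

*Information.* We have $H(Z^\tau|U)\ge H(Z^\tau|U,Q)=H(Z|U)$. By (3), $H(Z|UX)$ grows by at most $\tau\Phi(0)$. So $I(X;Z|U)$ falls by at most $O(\rho B\sigma)$.

*Moments.* The new score is $E[Q^{-1}g(Z,Qy)\mid Z,y]$. Condition (4) is preserved by Jensen's inequality.

*Fisher matrices.* For uniform $y$, the pair $(Qy,Z)$ is independent of $Q$. The expected Gram matrix of $(Q^{-1}g)_k$ is thus $n\alpha_k$, with its off-diagonal entries multiplied by $e^{-2(n-1)\tau}$. Since $|\alpha_k|\lesssim n\rho$, Jensen's inequality gives
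$$\alpha_k^\tau\preceq\alpha_k+O(\rho\sigma)I.\tag{12}$$

From now on, $f$ and $g$ refer to the smoothed channel. We also give the receiver *labels*
$$\Lambda_k=\varphi_k+\sigma\zeta_k,\qquad \varphi_k=(I+g_k^{\mathsf T}g_k)^{1/2},$$
where the $\zeta_k$ are independent standard Gaussian $T\times T$ matrices. Put $a_k=\Lambda_k^{\mathsf T}\Lambda_k/n$.

For any input in $\mathcal M$, the rotated input $y$ is uniform. Hence $\Lambda$ is independent of $W$, and its law does not depend on the input.

The score of $(Z,\Lambda)$ is $\tilde g=g+q$, where
$$q=\sigma^{-1}\sum_{j,s,t}\zeta_{j,st}\nabla\varphi_{j,st}.$$
To bound it, differentiate $\varphi^2=I+g^{\mathsf T}g$ in an eigenbasis of $\varphi$, with eigenvalues $\varphi_s\ge|g_s|$:
$$|d\varphi_{st}|\le\frac{|g_s||dg_t|+|g_t||dg_s|}{\varphi_s+\varphi_t}\le|dg|.$$
Summed over all blocks and tangent directions, $|dg|^2$ equals $|\nabla^2\log f_z|^2+|\nabla\log f_z|^2$. The second term is the normal part of the derivative. Thus (4) and (11) give
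$$\|g\|_4\lesssim n\sqrt\rho,\qquad \|q\|_2\lesssim\sigma\sqrt\rho,\qquad \|a-g^{\mathsf T}g/n\|_1\lesssim\rho\sigma .\tag{13}$$

Given $\Lambda$ and input $x$, the pair $(U,Z)$ has density $F_z(ux)$ with respect to Haar and counting measure. Here $F_z$ is smooth and positive, $\sum_z\int F_z\,dy=1$, and the score of $F$ is $\tilde g$.

### B. Moving the input

**Lemma 1.** *Let $F_z>0$ be smooth, with $\sum_z\int F_z\,dy=1$. Let $x_\theta(w)$ be smooth paths in $\mathcal M$. Fix $\xi(w)\in\mathcal M$ and PSD matrices $\beta_k$. Given $W$, let $(U,Z)$ have density $F_z(ux_\theta(W))$, and let $S=(U\xi(W))\beta^{1/2}+N$.*

*Let $W'$ be a conditionally independent copy of $W$ given $(U,Z,S)$. Put $A(w)=\dot x_\theta x_\theta^{\mathsf T}-x_\theta\dot x_\theta^{\mathsf T}$, column by column. Then*
$$\frac{d}{d\theta}I(W;U,Z,S)=E\Big[\tilde g\cdot UA(W')x_\theta(W)+N\cdot\big(UA(W')(\xi(W)-\xi(W'))\big)\beta^{1/2}\Big],\tag{14}$$
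*where $\tilde g$ is the score of $F$ at $(Z,Ux_\theta(W))$.*

*Proof:* Let $\ell(w)$ be the density of the observation given $w$, and let $\bar\ell=\sum_wP(w)\ell(w)$. By Haar invariance, $E\log\ell(W)$ does not depend on $\theta$. The derivative is therefore
$$-\sum_wP(w)\int\dot\ell(w)\log\bar\ell .$$

For each $w$, consider the flow $u\mapsto ue^{\epsilon A(w)}$, with $s$ shifted so that $s-(u\xi(w))\beta^{1/2}$ stays fixed. It preserves Haar and Lebesgue measure. Its generator $\mathcal D_w$ satisfies $\mathcal D_w\ell(w)=\dot\ell(w)$, because $A(w)x_\theta(w)=\dot x_\theta(w)$.

We may integrate by parts, since the group is compact and the tails in $s$ are Gaussian. The derivative becomes
$$E[\mathcal D_W\log\bar\ell]=E[\mathcal D_W\log\ell(W')]=E[\mathcal D_{W'}\log\ell(W)].$$
The last expression is (14). ∎

For each $(k,t)$, choose a coordinate vector $e_{k,t}$ with $E(e_{k,t}\cdot X_{k,t})^2\le1/n$. Let $\xi_{k,t}(w)$ be a nearest unit vector to $x_{k,t}(w)$ that is orthogonal to $e_{k,t}$. The geodesic distance between the two has second moment at most $\pi^2/(4n)$.

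Move along these geodesics, and apply Lemma 1 with $F=f$ and $\beta=0$. By Cauchy–Schwarz and (13), replacing $x(W)$ by $\xi(W)$ changes $I(W;U,Z)$ by $O(B\sqrt{\rho n})$.

### C. The interpolation

For $0\le\theta\le\pi/2$, feed the labeled channel with
$$x_\theta=\cos\theta\,e+\sin\theta\,\xi(W).$$
Put $v=U\xi(W)$, and also observe
$$S_k=v_k\beta_k^{1/2}+N_k,\qquad \beta_k=\cos^2\theta\,a_k+\eta_kI .$$
The $\eta_k$ are independent and uniform on $[0,\sigma]$. Define
$$\Psi(\theta)=I(W;U,Z,S\mid\Lambda,\eta).$$
By Sections A and B, the information of the original channel is at most
$$\Psi(\pi/2)+O(\rho B\sigma).\tag{15}$$

Fix $\theta$. Brackets $\langle\cdot\rangle$ and bars denote posterior means given $(U,Z,S,\Lambda,\eta)$. A prime denotes evaluation at an independent posterior sample $W'$. In block $k$, put
$$\delta=v-\bar v,\qquad V=\langle\delta^{\mathsf T}\delta\rangle.$$
Let $P$ project onto the orthogonal complement of the $2T$ columns of $Ue$ and $v$. These columns are almost surely linearly independent.

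We need three estimates.

First, $P$ is determined by $(W,U)$. Apply (4) given $(W,U)$ to an orthonormal basis of the range of $I-P$. This gives
$$\|(I-P)g\|_2+\|v^{\mathsf T}g\|_2\lesssim\sqrt{n\rho}.\tag{16}$$

Second, the columns of $v$ are independent uniform unit vectors, so
$$\|v^{\mathsf T}v-I\|_2\lesssim n^{-1/2}.\tag{17}$$

Third, integrate (G2) over $\eta_k$. Since $\operatorname{tr}\Sigma_k\le T$, we get $E\operatorname{tr}\Sigma_k^2\le T/\sigma$. The expected operator norm of $\Sigma_k$ is thus $O(n^{-2/5})$. Consequently,
$$\|u^{\mathsf T}\delta'\|_2\lesssim n^{-1/5}\tag{18}$$
for every vector $u$ with $|u|\le1$ that is determined by $W$ and the observations.

We now differentiate $\Psi$, first for fixed $(\Lambda,\eta)$. In each column, $A(W')=\xi'e^{\mathsf T}-e\xi'^{\mathsf T}$. Therefore
$$A(W')x_\theta=\cos\theta\,\xi'-\sin\theta\,(\xi\cdot\xi')e,\qquad A(W')(\xi-\xi')=(1-\xi\cdot\xi')e .$$

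By (13) and (16), the first term of (14), per block, is $\cos\theta\,E[\tilde g\cdot P\bar v]+O(\rho\sigma)$. The second is at most $2E\big[|N^{\mathsf T}Ue|\,|\beta^{1/2}|\big]\lesssim\sqrt{n\rho}$ in absolute value, because $N$ is independent of $U$.

The variation of $\beta$ is given by (G1). Together,
$$\frac{\Psi'(\theta)}B=\cos\theta\,E[\tilde g\cdot P\bar v]-\sin\theta\cos\theta\,E\operatorname{tr}(aV)+O(\rho\sigma).\tag{19}$$
The same moment bounds justify averaging the derivative over $(\Lambda,\eta)$.

### D. The rotation inequality

**Lemma 2.** $E[\tilde g\cdot P\bar v]\le\sin\theta\,E\operatorname{tr}(aV)+O(\rho\sigma)$.

*Proof:* Fix a block. Condition on $W,Z,\Lambda,\eta$, and on $Ue$ and $v$ in all blocks. This fixes $\tilde g$ and $P$. Take an orthonormal basis $(u_i)$ of the range of $P$, and let
$$A_{ij}=u_iu_j^{\mathsf T}-u_ju_i^{\mathsf T}.$$

Multiply all $T$ bases of this block, and also $S_k$, on the left by $e^{\epsilon A_{ij}}$. The conditional law is preserved. The Gaussian likelihood of every message is unchanged. The remaining log-likelihood of $W'$ changes at rate $\sin\theta\,\tilde g'\cdot A_{ij}v'$. Hence $\bar v$ changes at rate
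$$A_{ij}\bar v+\sin\theta\,\big\langle(\tilde g'\cdot A_{ij}v')\,\delta'\big\rangle .$$

By invariance, the derivative of $\tilde g\cdot A_{ij}\bar v$ has conditional mean zero. Sum over $i<j$, using $\sum_{i<j}A_{ij}^2=-(n-2T-1)P$ and the vector identity
$$\sum_{i<j}(p\cdot A_{ij}r)(p'\cdot A_{ij}r')=(p\cdot Pp')(r\cdot Pr')-(p\cdot Pr')(r\cdot Pp').$$
We obtain the exact relation
$$(n-2T-1)E[\tilde g\cdot P\bar v]=\sin\theta\,E\Big[(\tilde g^{\mathsf T}P\tilde g')\cdot(\delta'^{\mathsf T}Pv')-(\tilde g^{\mathsf T}Pv')\cdot(\delta'^{\mathsf T}P\tilde g')\Big].\tag{20}$$

By (13), replacing $\tilde g,\tilde g'$ by $g,g'$ on the right costs $O(\rho n^{9/5})$. The four factors then expand as
$$\begin{aligned}
g^{\mathsf T}Pg'&=g^{\mathsf T}g'-((I-P)g)^{\mathsf T}g',\\
\delta'^{\mathsf T}Pv'&=V+\big(v'^{\mathsf T}v'-\langle v^{\mathsf T}v\rangle\big)-\bar v^{\mathsf T}\delta'-\delta'^{\mathsf T}(I-P)v',\\
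g^{\mathsf T}Pv'&=g^{\mathsf T}\bar v+g^{\mathsf T}\delta'-((I-P)g)^{\mathsf T}v',\\
\delta'^{\mathsf T}Pg'&=-\bar v^{\mathsf T}g'+v'^{\mathsf T}g'-\delta'^{\mathsf T}(I-P)g'.
\end{aligned}$$

Keep the first term on each line. Up to a constant, every omitted product is bounded in one of two ways.

- It is at most $|g||g'|$ times a factor of $L^2$ norm $O(n^{-1/5})$. This uses (17), or (18) with $u$ a column of $\bar v$, a normalized column of $g$, or a basis vector of the range of $I-P$.
- It is at most $|g|+|g'|$ times a factor of $L^2$ norm $O(\sqrt{n\rho})$, by (16).

Primed and unprimed quantities have the same law. By Hölder's inequality and (13), the total error is $O(\rho n^{9/5})$.

Averaging the retained terms over $W$ and $W'$ gives
$$E\big[\operatorname{tr}(\bar g^{\mathsf T}\bar g\,V)+\operatorname{tr}\big((\bar g^{\mathsf T}\bar v)^2\big)\big].\tag{21}$$

Let $\chi=g-\bar g$ and $K=\langle\chi^{\mathsf T}\delta\rangle$. Then $\bar g^{\mathsf T}\bar v=\langle g^{\mathsf T}v\rangle-K$. By (16), replacing the second trace in (21) by $\operatorname{tr}K^2$ costs $O(\rho n^{3/2})$. Cauchy–Schwarz and the conditional independence of $W,W'$ give
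$$\operatorname{tr}K^2=\big\langle\operatorname{tr}(\delta'\chi^{\mathsf T}\,\delta\chi'^{\mathsf T})\big\rangle\le\big\langle|\delta'\chi^{\mathsf T}|^2\big\rangle=\operatorname{tr}\big(\langle\chi^{\mathsf T}\chi\rangle V\big).$$

Since $\bar g^{\mathsf T}\bar g+\langle\chi^{\mathsf T}\chi\rangle=\langle g^{\mathsf T}g\rangle$, the expectation on the right of (20) is at most
$$E\operatorname{tr}(g^{\mathsf T}gV)+O(\rho n^{9/5}).$$
Divide by $n-2T-1$. The last bound in (13), together with $\operatorname{tr}V\le T$, completes the proof. ∎

Substituting Lemma 2 into (19) and integrating gives
$$\Psi(\pi/2)\le\Psi(0)+O(\rho B\sigma).\tag{22}$$

### E. The endpoint

At $\theta=0$, the variables $(U,Z,\Lambda,\eta)$ are independent of $W$. Given them, only the Gaussian observation $(U\xi)\beta^{1/2}+N$ carries information. However, $\beta$ still depends on $U$ through $Ue$. We now remove this dependence.

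For each column, independently of everything else, let $Q$ be the plane rotation taking $e$ to a uniform unit vector. Put $U^\circ=UQ$. Then $U^\circ$ is Haar distributed and independent of $Q$, and $Q^{-1}e$ is uniform. It follows that $Ue=U^\circ Q^{-1}e$ is independent of $U^\circ$. Hence $\beta$ is independent of $U^\circ$.

The plane of $Q$ is spanned by $e$ and a uniform direction in $e^\perp$. Since $\xi\perp e$, each column satisfies $E|Q\xi-\xi|^2\le4/(n-1)$. Therefore, in each block,
$$E\big[|U\xi-U^\circ X|^2\ \big|\ \beta\big]=E|\xi-QX|^2\lesssim1/n .$$

Apply (G3) given $(U,Q,\beta)$, and then the concavity in (G1):
$$\Psi(0)\le E\,\Gamma(\beta)+O(B\sqrt{\rho n})\le\Gamma(E\beta)+O(B\sqrt{\rho n}).$$

Here $E\beta_k=Ea_k+\frac\sigma2I$. By (13), $\sum_k|Ea_k-\alpha_k^\tau|\lesssim\rho B\sigma$. By (G1), $\Gamma$ is monotone and Lipschitz in each matrix. Using (12), we conclude that
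$$\Psi(0)\le\Gamma(\alpha)+O(\rho B\sigma).$$
Together with (15) and (22), this proves Theorem 2. ∎
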